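# Extreme Risk Surrogates: Hit Probability and Superquantile Bias under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance sampling for extreme Value at Risk (VaR) and Conditional Value at Risk (CVaR) often draws from the Gaussian whose mean and covariance match those of the tail. We ask how rarely this surrogate can land in the tail to which it was fitted. Let the input be standard Gaussian in $\mathbb R^d$, let the return be quasi-convex, and let the tail have probability $\rho=\bar\Phi(\beta)<1/2$, where $\bar\Phi$ is the normal tail function. The answer depends on one number $n$, given by $1/n=1/\beta^2+1/d$. The worst-case hit probability is $e^{-n/2}$ up to factors polynomial in $n$, uniformly in $d$ and $\rho$. For the zero-mean surrogate, which equals the usual one when the return is even, we prove the lower bound $\bar\Phi(\sqrt n)$ with no error term. We also examine a recent proposal to estimate CVaR by the mean return under the surrogate. Over seminorm returns, the smallest ratio of this value to the true CVaR is $(1+o(1))\sqrt{2\log n/n}$ as $n\to\infty$.

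## 1 Introduction

Let $\mathbf X\in\mathbb R^d$ have law $\mathbb P_x$, and let $\phi:\mathbb R^d\to\mathbb R$ be a continuous return function. At level $\rho$, the upside quantile, the tail event and the superquantile are

$$
\mathrm{VaR}_\rho=\sup\{\gamma:\mathbb P_x(\phi\ge\gamma)\ge\rho\},\qquad A=\{\phi\ge \mathrm{VaR}_\rho\},\qquad \mathrm{CVaR}_\rho=\mathbb E[\phi(\mathbf X)\mid \mathbf X\in A].
$$

We assume that $\mathbb P_x(A)=\rho$. When $\rho$ is tiny, one samples from a surrogate measure in place of $\mathbb P_x$. The cross-entropy choice is the Gaussian closest to $\mathbb P_x(\cdot\mid A)$ in Kullback–Leibler divergence:

$$
Q_A=\mathcal N(m,\Sigma),\qquad m=\mathbb E[\mathbf X\mid \mathbf X\in A],\qquad \Sigma=\operatorname{Cov}(\mathbf X\mid \mathbf X\in A).
$$

The paper *Extreme Risk Measures: Estimation and Optimization via Stochastic Approximation*, cited as [ERM], tracks this measure by a stochastic recursion and relies on it twice. The quantile recursion needs the **hit probability** $Q_A(A)$ to be large. The superquantile is estimated without importance weights, through the approximation $\int\phi\,dQ_A\approx\mathrm{CVaR}_\rho$ (its Eq. (40)).

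Many returns in risk management are convex, including the worst of several linear losses, a tracking error and a drawdown. The tail is then a union of half-spaces, and one Gaussian must cover all of them. In this paper we determine how the worst case depends jointly on dimension and rarity. Our results concern the measure $Q_A$ itself and do not depend on the recursion used to find it.

### 1.1 Related Work

The surrogate comes from the cross-entropy method (Rubinstein & Kroese, 2004). Beh, Morio and Simatos (2025) study the estimation of $\Sigma$ in high dimension, and Lorek et al. (2026) study its collapse. Section 3.1 of [ERM] asks how large the hit probability is. Its Theorem 1 needs the peak densities of the family to be bounded above and below, which excludes the full Gaussian family.

The closest result we know is due to Beh, Flayac, Morio and Simatos (2026, Section 3.1). For a standard Gaussian input and any event, they show that

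$$
Q_A(A)\ \ge\ e^{-\mathrm{KL}(\mathbb P_x(\cdot\mid A),\,Q_A)}=\rho\,\exp\Big(\tfrac12\big[|m|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big]\Big),\tag{1}
$$

and they evaluate the divergence for a half-space. Without a shape assumption there need be no gain over $\rho$: a set $\{c_1\le|x|\le c_2\}\subset\mathbb R$ with conditional second moment one has $Q_A=\mathbb P_x$. For convex returns, (1) can miss the correct exponent, as the remark after Theorem 1 shows.

Our proofs use several known ideas.

- We use the drift of Föllmer (1985), as developed by Lehec (2013) and Eldan, Lehec and Shenfeld (2020).
- We follow the normal quantile of a conditional probability along Brownian motion, as in Borell (2003), Eldan (2015) and van Handel (2018).
- Lemma 5 is a matrix form of the dilation inequality of Landau and Shepp (1970). It quantifies the covariance monotonicity in Fogarty (2026). For symmetric sets, a bound of this kind can also be derived from the B-inequality (Cordero-Erausquin, Fradelizi & Maurey, 2004), which fails without symmetry (Nayar & Tkocz, 2013).
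- Section 4 uses the selection argument of Dvoretzky and Rogers (1950). The cube is extremal there asymptotically, as it is exactly for the mean norm in John's position (Schechtman & Schmuckenschläger, 1995).

### 1.2 Our contribution

Throughout, $\mathbb P_x=\mathcal N(0,I)$ and $0<\rho<1/2$. Other nondegenerate Gaussian inputs reduce to this one by an affine change of variables. Define

$$
\beta=\bar\Phi^{-1}(\rho),\qquad n=\frac{d\beta^2}{d+\beta^2},\qquad\text{so that}\qquad \frac1n=\frac1{\beta^2}+\frac1d .
$$

1. Over quasi-convex returns, the worst hit probability is $\exp(-n/2+O(\log(2+n)))$, with a universal implied constant (Theorem 1).
2. For quasi-convex returns and the zero-mean Gaussian family, the hit probability is at least $\bar\Phi(\sqrt n)$ (Theorem 2). The event need not be symmetric.
3. Over seminorm returns, the worst ratio of $\int\phi\,dQ_A$ to $\mathrm{CVaR}_\rho$ is asymptotic to $\sqrt{2\log n/n}$ as $n\to\infty$ (Theorem 3).

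### 1.3 Paper Outline

Section 2 collects the Gaussian tools and the extremal example. Section 3 treats the hit probability, and Section 4 treats the superquantile. Section 5 gives numerical values. The three lemmas that need stochastic calculus are proved in the Appendix.

### 1.4 Summary of Notation

We write $\Phi$ for the standard normal distribution function, $\psi=\Phi'$, $\bar\Phi=1-\Phi$ and $h=\psi/\bar\Phi$. Let $L=\log(1/\rho)$ and $M=\Sigma+mm^\top$. The Loewner order is $\preceq$, and $\operatorname{Lip}f$ is the Euclidean Lipschitz constant of $f$.

The class $\mathcal A(d,\rho)$ consists of the closed sets $A\subset\mathbb R^d$ with $\mathbb P_x(A)=\rho$ whose complement $K$ is convex. It contains the tail events of quasi-convex returns.

## 2 Background

The normal hazard rate satisfies $h(x)>x$ and $0<h'=h(h-x)<1$ on $\mathbb R$. Consequently, for $x>0$,

$$
h(x)\le1+x,\qquad xh(x)\le x^2+1,\qquad e^{x^2/2}\bar\Phi(x)=\frac1{\sqrt{2\pi}\,h(x)}\ \text{ is decreasing}.\tag{2}
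$$

Also $h(x)/x$ is decreasing, so $x\mapsto\log\bar\Phi(\sqrt x)$ is convex on $[0,\infty)$. We need two classical results.

**Lemma 1.**

*(a) (Ehrhard, 1983.) Let $K\ne\mathbb R^d$ be a nonempty open convex set and $Y$ a nondegenerate Gaussian vector. Then $x\mapsto\Phi^{-1}(\mathbb P(x+Y\in K))$ is concave.*

*(b) (Sudakov & Tsirelson, 1974; Borell, 1975.) If $f$ is Lipschitz and $\mathbb P_x(f\le t)\ge\Phi(z)$, then $\mathbb P_x(f\le t+r\operatorname{Lip}f)\ge\Phi(z+r)$ for all $r\ge0$.*

Fix $A\in\mathcal A(d,\rho)$ and a standard Brownian motion $W$. For $0\le s<1$, set

$$
u(x,s)=\mathbb P(x+W_{1-s}\in A)=\bar\Phi(a(x,s)).
$$

Let $U_s,a_s,p_s,H_s$ be the values of $u,a,\nabla a,\nabla^2u$ at $(W_s,s)$. The heat equation and Itô's formula give

$$
dU_s=-\psi(a_s)\,p_s\cdot dW_s,\qquad da_s=p_s\cdot dW_s+\tfrac12a_s|p_s|^2ds,\qquad a_0=\beta.\tag{3}
$$

As $s\uparrow1$, we have $U_s\to\mathbb I_A(W_1)$ and hence $|a_s|\to\infty$ almost surely. The processes $\nabla u(W_s,s)$ and $H_s$ are martingales, bounded on compact subintervals of $[0,1)$. They start at $\rho m$ and $\rho(M-I)$. Since $\nabla^2a\preceq0$ by Lemma 1(a),

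$$
H_s=\psi(a_s)\big(a_sp_sp_s^\top-\nabla^2a(W_s,s)\big)\ \succeq\ a_s\psi(a_s)\,p_sp_s^\top.\tag{4}
$$

The following events supply all our upper bounds.

**Lemma 2.** *Let $1\le k\le d$, and choose $c$ so that $A=\{\max_{i\le k}|x_i|\ge c\}$ has probability $\rho$. Then $m=0$ and $\Sigma=\operatorname{diag}(\sigma^2I_k,I_{d-k})$, where*

$$
k(\sigma^2-1)\le c^2+1,\qquad \frac{\sigma^2}{c^2}\le\frac1{\beta^2}+\frac1k+\frac1{k\beta^2}.
$$

*Proof.* The form of $m$ and $\Sigma$ follows from symmetry. With $\varepsilon=2\bar\Phi(c)$, integration by parts gives

$$
\rho(\sigma^2-1)=2c\psi(c)(1-\varepsilon)^{k-1}.
$$

Since $\rho\ge k\varepsilon(1-\varepsilon)^{k-1}$, we get $k(\sigma^2-1)\le ch(c)\le c^2+1$. The second bound follows because $c\ge\beta$. $\square$

## 3 Hit Probability of the Surrogate

### 3.1 Approximation Error Bounds

Let $\mathbb P^A$ be the law of $W$ conditioned on $W_1\in A$, with expectation $\mathbb E^A$. Its density up to time $s<1$ is $U_s/\rho$. By Girsanov's theorem,

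$$
W_s=B_s+\int_0^sv_t\,dt,\qquad v_s=\nabla\log u(W_s,s)=-h(a_s)p_s,
$$

where $B$ is a $\mathbb P^A$-Brownian motion. We have $\mathbb E^Av_s=\rho^{-1}\mathbb E\nabla u(W_s,s)=m$. Define

$$
J=\mathbb E^A\int_0^1(v_s-m)(v_s-m)^\top ds .
$$

This matrix measures the spread of the directions by which $W$ reaches the tail. The next lemma shows that convexity forces $\Sigma$ to expand in those directions, up to an error of small trace.

**Lemma 3.** *We have $\operatorname{tr}J=2L-|m|^2$. Moreover, there is a matrix $R\succeq0$ with $\operatorname{tr}R=2L-\beta h(\beta)$ such that $\Sigma\succeq I+J-R$.*

Expansion in those directions makes the tail easier to reach.

**Lemma 4.** *Let $S$ be obtained from $\Sigma$ by raising every eigenvalue below $1$ to $1$. Then*

$$
Q_A(A)\ge\bar\Phi\Big(\sqrt{\operatorname{tr}(S^{-1}J)}\Big).
$$

Both lemmas are proved in the Appendix.

**Theorem 1.** *For every $d\ge1$, $0<\rho<1/2$ and $A\in\mathcal A(d,\rho)$,*

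$$
Q_A(A)\ \ge\ \bar\Phi\Big(\sqrt{\min\{d,\ n+\log(2\pi(1+\beta)^2)\}}\Big).\tag{5}
$$

*There is a universal constant $c_0>0$ such that*

$$
c_0(1+n)^{-3/2}e^{-n/2}\ \le\ \inf_{A\in\mathcal A(d,\rho)}Q_A(A)\ \le\ 2(1+n^2)\,e^{-n/2}.\tag{6}
$$

*The upper bound in (6) is witnessed by a symmetric event.*

*Proof.* **The bound by $d$.** The conditional mean of $(\mathbf X-m)^\top\Sigma^{-1}(\mathbf X-m)$ on $A$ is $d$. Hence some $x\in A$ has Mahalanobis distance at most $\sqrt d$ from $m$. By separation from $K$, the set $A$ contains a half-space with $x$ on its boundary. This half-space has $Q_A$-measure at least $\bar\Phi(\sqrt d)$.

**The bound by $n$.** Work in an orthonormal eigenbasis of $\Sigma$, and let $s_i,j_i,r_i$ be the diagonal entries of $S,J,R$. Put

$$
\kappa_i=(j_i-r_i)_+,\qquad \kappa=\sum_i\kappa_i,\qquad \omega(x)=\frac{x^2}{d+x}.
$$

Then $\kappa_i\le j_i$, and $s_i\ge1+\kappa_i$ by Lemma 3. The Cauchy–Schwarz inequality gives

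$$
\operatorname{tr}(S^{-1}J)\le\sum_i\frac{j_i}{1+\kappa_i}\le\sum_i\Big(j_i-\frac{\kappa_i^2}{1+\kappa_i}\Big)\le2L-|m|^2-\omega(\kappa).
$$

Lemma 3 also gives $\kappa+|m|^2\ge\beta h(\beta)\ge\beta^2$. Since $0\le\omega'\le1$ on $[0,\infty)$,

$$
|m|^2+\omega(\kappa)\ge\omega(\kappa+|m|^2)\ge\omega(\beta^2)=\beta^2-n .
$$

Thus $\operatorname{tr}(S^{-1}J)\le n+2L-\beta^2=n+\log(2\pi h(\beta)^2)$. Lemma 4 and (2) now give (5).

**The lower bound in (6).** If $\beta\ge d$, then $d\le n+1$. If $\beta<d$, then $\beta\le1+2n$, because $n\ge\frac12\min\{d,\beta^2\}$. In both cases the minimum in (5) is at most $x=n+\log(8\pi(1+n)^2)$. By (2),

$$
\bar\Phi(\sqrt x)\ge\frac{e^{-x/2}}{\sqrt{2\pi}\,(1+\sqrt x)}\ge c_0(1+n)^{-3/2}e^{-n/2}.
$$

**The upper bound in (6).** Apply Lemma 2 with $k=\min\{d,\lceil n^2\rceil\}$. Then $\beta^{-2}+k^{-1}\le n^{-1}+n^{-2}$, so

$$
\frac{c^2}{\sigma^2}\ge\frac{k\beta^2}{k+\beta^2+1}\ge\frac{k\beta^2}{k+\beta^2}-\frac14\ge n-\frac54 .
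$$

Therefore $Q_A(A)\le2k\bar\Phi(c/\sigma)\le ke^{5/8}e^{-n/2}\le2(1+n^2)e^{-n/2}$. $\square$

**Remark.** The divergence bound (1) cannot give Theorem 1. Take $k=d$ in Lemma 2. Then $\rho\le de^{-c^2/2}$, and taking traces in Lemma 3 gives $\sigma^2\ge1+\beta^2/d$. The right side of (1) is therefore at most

$$
\sqrt e\,d\,(1+\beta^2/d)^{-d/2}.
$$

For fixed $d$ this vanishes as $\rho\to0$, whereas (5) stays at least $\bar\Phi(\sqrt d)$. For $\beta^2=td$ with $t$ fixed and $d\to\infty$, it decays with exponent $\frac d2\log(1+t)$. The true worst-case exponent is the smaller quantity $\frac d2\cdot\frac t{1+t}$.

### 3.2 Centered Version

Moment projection onto the zero-mean Gaussians gives $Q_A^\circ=\mathcal N(0,M)$. This equals $Q_A$ whenever $m=0$, and in particular for every even return. For this surrogate the logarithmic term in (5) can be removed. The main step is to find one matrix that controls every enlargement of the covariance.

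**Lemma 5.** *For every $A\in\mathcal A(d,\rho)$ there is a matrix $N\succeq0$ with $\operatorname{tr}N=1$ and $M\succeq I+\beta h(\beta)N$ such that*

$$
\mathcal N(0,S)(A)\ge\bar\Phi\Big(\beta\sqrt{\operatorname{tr}(S^{-1}N)}\Big)\qquad\text{for all }S\succeq I .
$$

The proof is in the Appendix.

**Theorem 2.** *For every $d\ge1$, $0<\rho<1/2$ and $A\in\mathcal A(d,\rho)$,*

$$
Q_A^\circ(A)\ \ge\ \bar\Phi\left(\frac{\beta}{\sqrt{1+\beta h(\beta)/d}}\right)\ \ge\ \bar\Phi(\sqrt n).
$$

*The first inequality is an equality for a half-line in dimension one.*

*Proof.* Let $\nu_i$ be the eigenvalues of $N$. By Lemma 5 and the concavity of $x\mapsto x/(1+\beta h(\beta)x)$,

$$
\beta^2\operatorname{tr}(M^{-1}N)\le\sum_i\frac{\beta^2\nu_i}{1+\beta h(\beta)\nu_i}\le\frac{\beta^2}{1+\beta h(\beta)/d}\le n.\tag{7}
$$

Now take $S=M$ in Lemma 5. For $A=[\beta,\infty)$ we have $M=1+\beta h(\beta)$, which gives equality. $\square$

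The symmetric example in Theorem 1 shows that the exponent $n/2$ is optimal here too. Since there is no error term, the bound can be iterated.

**Corollary 1.** *Let $A\in\mathcal A(d,\rho)$ and $Q_0=\mathbb P_x$. Let $Q_{j+1}$ be the zero-mean Gaussian with the second moment matrix of $Q_j(\cdot\mid A)$. Then*

$$
Q_j(A)\ge\bar\Phi\big((\beta^{-2}+j/d)^{-1/2}\big).
$$

*In particular, $Q_d(A)>0.15$ however small $\rho$ is.*

*Proof.* Write $Q_j(A)=\bar\Phi(\beta_j)$. This probability is nondecreasing in $j$, because

$$
\log\frac1{Q_{j+1}(A)}\le\mathrm{KL}(Q_j(\cdot\mid A),Q_{j+1})\le\mathrm{KL}(Q_j(\cdot\mid A),Q_j)=\log\frac1{Q_j(A)} .
$$

The claim is trivial once $\beta_j\le0$. While $\beta_{j+1}>0$, Theorem 2 in coordinates that make $Q_j$ standard gives $\beta_{j+1}^{-2}\ge\beta_j^{-2}+1/d$. $\square$

## 4 Superquantile Estimation

We now measure the error in the approximation $\int\phi\,dQ_A\approx\mathrm{CVaR}_\rho$. The proof uses Lemma 5 for a whole family of matrices $S$.

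**Theorem 3.** *Let $\phi$ range over the nonzero seminorms on $\mathbb R^d$, and let $A$ be the tail event of $\phi$ at level $\rho<1/2$. As $n\to\infty$, uniformly in $d$ and $\rho$,*

$$
\inf_\phi\ \frac{\int\phi\,dQ_A}{\mathrm{CVaR}_\rho}=(1+o(1))\sqrt{\frac{2\log n}{n}} .
$$

*Proof.* **Upper bound.** Take $\phi=\max_{i\le k}|x_i|$ with $k=\min\{d,\lceil n\log n\rceil\}$. Lemma 2 gives $\sigma^2/c^2\le(1+o(1))/n$. The bound follows from $\int\phi\,dQ_A\le\sigma\sqrt{2\log(2k)}$ and $\mathrm{CVaR}_\rho\ge c$.

**Lower bound, step 1: normalization.** Scale $\phi$ so that $\mathrm{VaR}_\rho=1$. The set $A$ contains a half-space at distance $1/\operatorname{Lip}\phi$ from the origin, so $\operatorname{Lip}\phi\le1/\beta$. By Lemma 1(b) and $\beta^2\ge n$,

$$
\mathrm{CVaR}_\rho\le1+\frac1{\rho\beta}\int_0^\infty\bar\Phi(\beta+t)\,dt=\frac{h(\beta)}\beta=1+o(1).
$$

By symmetry $m=0$. Put $T=\Sigma^{1/2}$, $f(x)=\phi(Tx)$ and $\ell=\mathbb Ef(\mathbf X)=\int\phi\,dQ_A$. We may assume that $\ell\le\sqrt{2\log n/n}$. The seminorm $f$ dominates $|w\cdot x|$ for some $w$ of length $\operatorname{Lip}f$, so $\operatorname{Lip}f\le\sqrt{\pi/2}\,\ell$.

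**Step 2: $f$ is large on every subspace of small codimension.** Let $\lambda=\log n$ and $k=\lfloor n/\log^3n\rfloor$, and note that $k<d$. Let $F$ be a subspace of codimension at most $k$, with orthogonal projection $\Pi$, and put $\Pi^\perp=I-\Pi$. Define

$$
f_F(x)=f(\lambda\Pi x+\Pi^\perp x),\qquad S=T(\lambda^2\Pi+\Pi^\perp)T\succeq\Sigma\succeq I .
$$

The matrix $N'=\beta^2T^{-1}NT^{-1}$ satisfies $0\preceq N'\preceq I$ by Lemma 5, and $\operatorname{tr}N'\le n$ by (7). Hence

$$
\beta^2\operatorname{tr}(S^{-1}N)=\operatorname{tr}\big((\lambda^{-2}\Pi+\Pi^\perp)N'\big)\le\frac n{\lambda^2}+k=:r^2 ,
$$

and $r=(1+o(1))\sqrt n/\lambda$. Lemma 5 gives $\mathbb P_x(f_F\ge1)\ge\bar\Phi(r)$.

Jensen's inequality gives $\mathbb Ef_F(\mathbf X)\le(\lambda+1)\ell$, so $\mathbb P_x(f_F\le2(\lambda+1)\ell)\ge1/2$. Lemma 1(b) then forces

$$
1\le2(\lambda+1)\ell+r\operatorname{Lip}f_F\le2(\lambda+1)\ell+r\sqrt{\pi/2}\,\ell+r\lambda\operatorname{Lip}(f|_F).
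$$

The first two terms on the right are $o(1)$. Thus $\operatorname{Lip}(f|_F)\ge\delta$ for every such $F$, where $\delta=(1-o(1))/\sqrt n$ depends only on $n$.

**Step 3: selection of functionals.** We choose $w_1,\dots,w_k$ inductively. Let $F_j=\{w_1,\dots,w_{j-1}\}^\perp$, and take a unit vector $x_j\in F_j$ with $f(x_j)\ge\delta$. By the Hahn–Banach theorem, there is $w_j$ with $w_j\cdot x_j=f(x_j)$ and $|w_j\cdot x|\le f(x)$ for all $x$.

The projection of $w_j$ onto $F_j$ has length at least $\delta$. Given $w_i\cdot\mathbf X$ for $i<j$, the variable $w_j\cdot\mathbf X$ is therefore Gaussian with variance at least $\delta^2$. Consequently

$$
\mathbb P_x(f\le t)\le\mathbb P(\delta|X_1|\le t)^k\qquad(t\ge0).
$$

It follows that $\ell\ge\delta\,\mathbb E\max_{j\le k}|X_j|=(1-o(1))\sqrt{2\log n/n}$. $\square$

**Remark.** [ERM] assumes a bounded return. Replacing $\phi$ by $\min\{\phi,C\}$ with $C>\mathrm{VaR}_\rho$ leaves $A$ and $Q_A$ unchanged. As $C\to\infty$, the truncated ratio tends to the original one. The underestimation therefore also occurs for bounded returns.

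## 5 Numerical Illustration

The table gives rounded values for $\phi=\|x\|_\infty$ and $\rho=10^{-6}$. They come from the formula in the proof of Lemma 2 and one-dimensional Gaussian integrals.

| $d$ | $Q_A(A)$ | $\bar\Phi(\sqrt n)$ | Bound (1) | $\mathrm{VaR}_\rho$ | $\mathrm{CVaR}_\rho$ | $\int\phi\,dQ_A$ |
|---|---|---|---|---|---|---|
| 5 | 0.20 | 0.022 | 0.011 | 5.2 | 5.4 | 4.0 |
| 20 | 0.012 | 0.00056 | 0.00042 | 5.5 | 5.6 | 3.4 |

In both rows, the unweighted estimate of the superquantile lies below the quantile itself.

## 6 Conclusion

For Gaussian inputs and quasi-convex returns, dimension and rarity enter the worst-case hit exponent through $1/n=1/\beta^2+1/d$. In fixed dimension the hit probability stays bounded away from zero, but it can be as small as $e^{-(1+o(1))d/2}$. For seminorm returns, the same number $n$ determines how far the surrogate mean can fall below the superquantile, so importance weights cannot in general be dropped.

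We have not determined the polynomial factor in (6). We also do not know whether $Q_A(A)\ge\bar\Phi(\sqrt n)$ holds without an error term when $m\neq0$.

## Appendix

We repeatedly use the following fact. If a bounded Itô process has a drift of constant sign, then its expected total drift equals its expected total increment. This follows by localization, bounded convergence and monotone convergence.

By (3) and Itô's formula,

$$
2U_s\log U_s\ \text{ has drift }\ h(a_s)\psi(a_s)|p_s|^2,\qquad a_s\psi(a_s)\ \text{ has drift }\ -a_s\psi(a_s)|p_s|^2.\tag{8}
$$

Both processes are bounded and tend to zero as $s\uparrow1$.

**Proof of Lemma 3.** Changing measure from $\mathbb P^A$ to $\mathbb P$ gives

$$
J+mm^\top=\frac1\rho\,\mathbb E\int_0^1h(a_s)\psi(a_s)\,p_sp_s^\top ds .
$$

The first process in (8) starts at $-2\rho L$, so this matrix has trace $2L$. Define

$$
R=\frac1\rho\,\mathbb E\int_0^1\big(h(a_s)-a_s\big)\psi(a_s)\,p_sp_s^\top ds\ \succeq0 .
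$$

The sum of the two processes in (8) has the nonnegative drift $(h(a_s)-a_s)\psi(a_s)|p_s|^2$ and starts at $-2\rho L+\beta\psi(\beta)$. Hence $\operatorname{tr}R=2L-\beta h(\beta)$.

Both integrals converge absolutely, so we may subtract them. By (4),

$$
J+mm^\top-R=\frac1\rho\int_0^1\mathbb E\big[a_s\psi(a_s)p_sp_s^\top\big]ds\preceq\frac1\rho\int_0^1\mathbb EH_s\,ds=M-I .
$$

Since $M=\Sigma+mm^\top$, this is the claim. $\square$

**Proof of Lemma 4.** We work under $\mathbb P^A$. Let $Z$ be an independent Brownian motion with covariance $S-I$, which may be degenerate. Then $V=B+Z$ is a Brownian motion with covariance $S$. Put

$$
\xi_s=v_s-m,\qquad D=\int_0^1\xi_s^\top S^{-1}\xi_s\,ds,\qquad \mathcal E=\exp\Big(-\int_0^1S^{-1}\xi_s\cdot dV_s-\frac D2\Big).
$$

Here $\mathbb E^AD=\operatorname{tr}(S^{-1}J)<\infty$ and $W_1+Z_1=m+V_1+\int_0^1\xi_s\,ds$.

*Change of measure.* For every measurable $g\ge0$,

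$$
\mathbb E^A\big[\mathcal E\,g(W_1+Z_1)\big]\le\int g\,d\mathcal N(m,S).\tag{9}
$$

To see this, set $\xi$ to zero after the integral defining $D$ first reaches $k$. Novikov's condition then holds, and Girsanov's theorem gives equality in (9) for the modified process. On $\{D<k\}$ nothing has changed. Letting $k\to\infty$ proves (9).

We apply (9) to $g=\Lambda\,\mathbb I_A$, where $\Lambda=dQ_A/d\mathcal N(m,S)$. The function $\Lambda$ depends only on the eigendirections of $\Sigma$ with eigenvalue below $1$. The process $Z$ vanishes in those directions, so $\Lambda(W_1+Z_1)=\Lambda(W_1)$. Also $\log\Lambda$ is quadratic, and $W_1$ has the same first two moments as $Q_A$. Therefore

$$
\mathbb E^A\log\Lambda(W_1)=\mathrm{KL}(Q_A,\mathcal N(m,S))\ge0.\tag{10}
$$

*Integrating out $Z$.* Condition on the path of $W$. Since $W_1\notin K$, there is a unit vector $\nu$ such that $W_1+z\in A$ whenever $\nu\cdot z\ge0$. The variables

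$$
\zeta=\int_0^1S^{-1}\xi_s\cdot dZ_s,\qquad \eta=\nu\cdot Z_1
$$

are conditionally centered and jointly Gaussian. The conditional variance $r^2$ of $\zeta$ is at most $D$, because $S^{-1}(S-I)S^{-1}\preceq S^{-1}$. Gaussian tilting, the Cauchy–Schwarz inequality and (2) give

$$
\mathbb E^A\big[e^{-\zeta}\,\mathbb I_{\{\eta\ge0\}}\mid W\big]=e^{r^2/2}\,\mathbb P^A\big(\eta\ge\operatorname{Cov}(\zeta,\eta\mid W)\mid W\big)\ge e^{r^2/2}\bar\Phi(r)\ge e^{D/2}\bar\Phi(\sqrt D).
$$

This also holds when $\eta$ is identically zero. Substituting into (9), we obtain

$$
Q_A(A)\ge\mathbb E^A\Big[\Lambda(W_1)\,\exp\Big(-\int_0^1S^{-1}\xi_s\cdot dB_s\Big)\,\bar\Phi(\sqrt D)\Big].
$$

The stochastic integral is square integrable and has mean zero. Jensen's inequality, (10) and the convexity of $x\mapsto\log\bar\Phi(\sqrt x)$ yield

$$
\log Q_A(A)\ge\mathbb E^A\log\bar\Phi(\sqrt D)\ge\log\bar\Phi\big(\sqrt{\mathbb E^AD}\big).\qquad\square
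$$

**Proof of Lemma 5.** We work under the unconditioned law $\mathbb P$. Let $\tau=\inf\{s<1:a_s=0\}$, with $\inf\emptyset=1$, and define

$$
N=\frac1{\beta\psi(\beta)}\,\mathbb E\int_0^\tau a_s\psi(a_s)\,p_sp_s^\top ds .
$$

*Properties of $N$.* Since $a_s>0$ before $\tau$, we have $N\succeq0$. The process $a_s\psi(a_s)$ tends to zero as $s\uparrow\tau$, so (8) gives $\operatorname{tr}N=1$.

On $\{\tau<1\}$ we have $H_\tau\succeq0$ by (4). For each $s<1$, optional stopping therefore gives

$$
\rho(M-I)=\mathbb EH_{s\wedge\tau}\succeq\mathbb E\big[a_s\psi(a_s)p_sp_s^\top\,\mathbb I_{\{s<\tau\}}\big].
$$

Integrating over $s\in[0,1)$ yields $M-I\succeq\beta h(\beta)N$.

*A second process.* Fix $S\succeq I$ and set

$$
b(x,s)=\Phi^{-1}\big(\mathbb P(x+S^{1/2}W_{1-s}\in K)\big).
$$

Then $\mathcal N(0,S)(A)=\bar\Phi(b(0,0))$, and $b$ is concave in $x$ by Lemma 1(a). Let $b_s$ and $q_s$ be the values of $b$ and $\nabla b$ at $(W_s,s)$. The heat equation with covariance $S$ gives

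$$
db_s=q_s\cdot dW_s+\tfrac12\Big[b_s\,q_s^\top Sq_s+\operatorname{tr}\big((I-S)\nabla^2b(W_s,s)\big)\Big]ds,\tag{11}
$$

and the trace term is nonnegative.

Wherever $a\ge0$, we have $b\le a$. Indeed, with $Y\sim\mathcal N(0,(1-s)(S-I))$, the concavity of $a$ gives

$$
\Phi(b(x,s))=\mathbb E\,\Phi(a(x+Y,s))\le\mathbb E\,\Phi(a+\nabla a\cdot Y)=\Phi\Big(\frac{a}{\sqrt{1+\operatorname{Var}(\nabla a\cdot Y)}}\Big)\le\Phi(a).
$$

*Comparison.* For $s<\tau$, define

$$
G_s=g(a_s)\,(b_s)_+^2,\qquad g(a)=\frac{\psi(a)}a .
$$

The preceding bound shows that $0\le G_s\le a_s\psi(a_s)$. Direct differentiation gives

$$
g'=-\psi\,(1+a^{-2}),\qquad \tfrac12(g''+ag')=\psi/a^3 .
$$

Itô's formula applies to $b\mapsto b_+^2$ because its derivative is Lipschitz. On $\{b_s\le0\}$ the drift of $G$ is zero. On $\{b_s>0\}$, equations (3) and (11) show that the drift is at least the following, where we omit time indices and write $\psi=\psi(a)$:

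$$
\begin{aligned}
&\frac\psi a\big(b^2q^\top Sq+|q|^2\big)+\frac{\psi b^2}{a^3}|p|^2-2\psi\,(1+a^{-2})\,b\,p\cdot q\\
&\qquad=\frac\psi a\Big|q-\frac ba\,p\Big|^2+a\psi\Big(\frac{b^2}{a^2}\,q^\top Sq-2\,\frac ba\,p\cdot q\Big)\\
&\qquad\ge-a\psi\,p^\top S^{-1}p .
\end{aligned}
$$

Choose $k$ with $1/k<\beta<k$, and let $\tau_k$ be the exit time of $a_s$ from $(1/k,k)$. Then $\tau_k<\tau$ almost surely. The process

$$
G_{s\wedge\tau_k}+\int_0^{s\wedge\tau_k}a_t\psi(a_t)\,p_t^\top S^{-1}p_t\,dt
$$

is a nonnegative local submartingale. It is dominated by the integrable variable $1+\int_0^\tau a_t\psi(a_t)|p_t|^2dt$, so it is a submartingale. Hence

$$
\frac{\psi(\beta)}\beta\,(b_0)_+^2\le\mathbb EG_{\tau_k}+\beta\psi(\beta)\operatorname{tr}(S^{-1}N).
$$

Finally, $G_{\tau_k}\le\max\{\psi(1/k)/k,\ k\psi(k)\}$, which tends to zero as $k\to\infty$. Therefore $b_0\le\beta\sqrt{\operatorname{tr}(S^{-1}N)}$. $\square$
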